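# Limit distributions and inference for robust jackknife model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust jackknife model averaging (RJMA) combines generalised M estimators with weights chosen by leave-one-out cross-validation. Its limit distribution has been an open problem. We study it for a fixed set of fixed-dimensional models with bounded continuous covariates and an optional intercept. The errors have a smooth positive conditional density, but may be heteroscedastic and need no moments. The loss is convex, and its derivative is bounded and Hölder continuous apart from finitely many jumps. Piecewise linear losses need an arithmetic condition: for unweighted median regression with an intercept, each model must have a further covariate and the parity of the sample size must be fixed. We prove that, for a correct model, cross-validation adds an asymptotically constant penalty to the in-sample loss if and only if the loss is differentiable. Otherwise the penalties converge to functionals of independent Poisson hyperplane processes, one for each model, which are also independent of the Gaussian limit of the fits. We obtain the limit distribution of the RJMA estimator when the best linear predictor is an average of the pseudo-true models, which includes correct and locally misspecified models. We also obtain it under arbitrary misspecification when the pseudo-true parameters are affinely independent. Finally, conditioning on the observed penalties gives asymptotically valid confidence intervals when some model is correct, up to a local perturbation, and no average of the incorrect models is correct.

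**Key words and phrases:** Cross-validation, generalised M estimators, jackknife, model averaging, Poisson hyperplane process, quantile regression.

## 1. Introduction

Frequentist model averaging replaces the choice of one model by a weighted combination of several. Two standard ways of choosing the weights are the Mallows criterion (Hansen, 2007) and leave-one-out cross-validation (Hansen and Racine, 2012). Because the weights are random, inference requires a separate distribution theory. Hjort and Claeskens (2003) developed one for likelihood models under local misspecification. For Mallows and jackknife averages of least squares fits, Liu (2015) treated local misspecification and Zhang and Liu (2019) treated fixed parameters. In these results, the limit is a function of one Gaussian vector. The reason is an equivalence going back to M. Stone (1977a): cross-validation acts like the in-sample loss plus a constant penalty for each model.

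When the data contain outliers, the quadratic loss is usually replaced by the absolute, check or Huber loss. Constant-penalty criteria for such losses were proposed by Burman and Nolan (1995) for selection and by Wang et al. (2024) for averaging. Lu and Su (2015) studied jackknife averaging of quantile regressions, and Yu, Zhang and Liang (2024) proved consistency and optimality of cross-validated weights for general losses. You, Wang and Zou (2025) introduced RJMA, which also downweights leverage points. They established its optimality for prediction and a rate for its weights. They left its asymptotic distribution, and hence inference, as an open problem.

In this paper, we solve that problem for fixed candidate sets, under the regularity conditions of Section 3 and in the two scenarios described in the abstract. The answer depends on whether the loss has a kink. Deleting one observation moves a fit by order $1/n$, and at this scale only finitely many kinks of the objective function are visible. No law of large numbers smooths them. We identify the random convex function that they form. It follows that Stone's equivalence holds for the Huber loss and fails for every loss in our class that has a kink. For the absolute and check losses, the limiting penalty of a correct model has a positive density on all of $(0,\infty)$. Different models receive independent penalties, even when they are nested.

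The penalties are observable and asymptotically independent of the fitted coefficients. We can therefore condition on them. The resulting confidence intervals require only the simulation of Gaussian vectors.

Anomalies of the jackknife for the sample median are classical (M. Stone, 1977b; Efron, 1982). In that case the deleted fits are neighbouring order statistics, a description with no analogue in regression. The recent preprint arXiv:2612.41595 studies the variance of $K$-fold cross-validation for least absolute deviations in proportional dimensions, which is a different regime. Our proof extends the exact density formula of Koenker and Bassett (1978), which Portnoy (2012) combined with local expansions. The limit law of the exactly fitted covariates in quantile regression, one ingredient of our limit, was studied by Knight (2008). The Fourier smoothing follows C. Stone (1965). To our knowledge, the limit of the whole objective function at scale $1/n$, its independence across models, and the resulting laws for cross-validation are new.

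Section 2 describes the framework and Section 3 gives the results. Section 4 contains examples and Section 5 concludes. All proofs are in the Supplementary Material, which follows Section 5.

## 2. Model framework and the jackknife penalties

Let $(x_i,\varepsilon_i)$, $i=1,\ldots,n$, be independent copies of $(x,\varepsilon)\in\mathbb R^d\times\mathbb R$, and let

$$
y_i=\mu(x_i)+n^{-1/2}x_i^T\delta+\varepsilon_i .
$$

The fixed vector $\delta$ allows local misspecification, and $\delta=0$ gives a fixed data generating process. Put $Y=\mu(x)+\varepsilon$ and $Y_i=\mu(x_i)+\varepsilon_i$.

There are $M$ candidate models, which need not be nested. Model $m$ uses a subvector $x_{(m)}$ of dimension $k_m\ge1$, and different models use different subvectors. Both $d$ and $M$ are fixed. Vectors in $\mathbb R^{k_m}$ are padded with zeros when regarded as elements of $\mathbb R^d$. We call model $m$ *correct* if $\mu(x)$ is a linear function of $x_{(m)}$.

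Given a loss $\rho$ and nonrandom weight functions $h_m$, define

$$
L_m(\theta)=\sum_{i=1}^n h_m(x_i)\rho(y_i-x_i^T\theta).
$$

Let $\hat\theta_m$ minimize $L_m$ over $\mathbb R^{k_m}$, and let $\hat\theta_m^{[-i]}$ be the estimator computed without observation $i$. Ties may be broken by any measurable rule based on the observations used. The index $m=0$ denotes a reference fit with all $d$ covariates and weight function $h_0=h$. It need not be a candidate.

For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, write $\hat\theta(w)=\sum_{m=1}^Mw_m\hat\theta_m$. The RJMA estimator is $\hat\theta(\hat w)$, where $\hat w$ minimizes

$$
\mathrm{RCV}_n(w)=\sum_{i=1}^n h(x_i)\rho\Big(y_i-\sum_{m=1}^M w_mx_i^T\hat\theta_m^{[-i]}\Big)
$$

over $\mathcal W$. We define the jackknife displacements and penalties by

$$
D_{im}=n(\hat\theta_m-\hat\theta_m^{[-i]}),\qquad
\hat T_m(\theta)=\frac1n\sum_{i=1}^nh(x_i)\psi(y_i-x_i^T\theta)\,x_i^TD_{im},
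$$

where $\psi$ is the right derivative of $\rho$.

## 3. Asymptotic theory

### 3.1 The objective function at the jackknife scale

We write $\Rightarrow$ for convergence in distribution and $\|v\|_J^2=v^TJv$. Spaces of continuous functions carry the topology of uniform convergence on compact sets.

**Assumption 1.** The loss is $\rho(t)=\rho_0(t)+\sum_{j=1}^N\lambda_j(c_j-t)_+$, where $N\ge0$, the $\lambda_j$ are positive and the $c_j$ are distinct. The function $\rho_0$ is convex with a bounded Hölder continuous derivative $\psi_0$, and $\psi(-\infty)<0<\psi(\infty)$.

**Assumption 2.** The vector $x$ is bounded. Either it has a bounded density, or its first coordinate is one and the other coordinates have a bounded joint density. The functions $\mu$, $h_m$ and $1/h_m$ are bounded, and $h_m>0$.

**Assumption 3.** We have $E\{\psi(\varepsilon)\mid x\}=0$. Uniformly in $x$, the conditional density $p(\cdot\mid x)$ of $Y$ is bounded, Lipschitz, and bounded away from zero on bounded sets.

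**Assumption 4.** If $\psi_0$ is constant, so that $\rho$ is piecewise linear, each candidate satisfies one of the following.

(a) There is no $s\neq0$ such that $\lambda_jh_m(x)s^Tx_{(m)}$ is almost surely an integer for every $j$.

(b) The model contains the intercept, $k_m\ge2$, $h_m\equiv1$, and there is a largest $\lambda_*>0$ of which all the $\lambda_j$ are integer multiples.

When (b) occurs, limits are taken along sample sizes for which $n\psi_0$ converges modulo $\lambda_*$ to some $\varrho$.

Assumption 1 covers the Huber, absolute, check and $\epsilon$-insensitive losses. Assumption 3 allows heteroscedastic Cauchy errors. Assumption 4(a) holds for unweighted models without an intercept. It also holds for typical leverage weights, for which $h_m(x)$ equals one with positive probability but is not a discrete random variable. For the absolute loss, $\psi_0=1$ and $\lambda_*=2$, so the convention in case (b) fixes the parity of $n$.

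The risk $Q_m(\theta)=E[h_m(x)\{\rho(Y-x^T\theta)-\rho(Y)\}]$ is coercive and has the positive definite Hessian

$$
K_m(\theta)=E\Big[h_m(x)xx^T\int p(x^T\theta+t\mid x)\,d\psi(t)\Big].
$$

Let $\theta_m^*$ be its minimizer over $\mathbb R^{k_m}$, and put $K_m=K_m(\theta_m^*)$. Let $J_m$ be the block of $K_m$ belonging to model $m$, and let $J_m^-$ be its inverse padded with zeros. Let $(G_0,\ldots,G_M)$ be centred Gaussian with the covariance of $(h_m(x)\psi(Y-x^T\theta_m^*)x)_{m=0}^M$. The usual limits of the fits are

$$
Z_m=J_m^-(G_m+K_m\delta).
$$

To describe the finer scale, define a matrix $A_m$ and a finite measure $\nu_m$ on marks $(z,\omega)\in\mathbb R^{k_m}\times(0,\infty)$ by

$$
A_m=E\Big[h_m(x)x_{(m)}x_{(m)}^T\int p(x^T\theta_m^*+t\mid x)\,d\psi_0(t)\Big],
$$

$$
\int\varphi\,d\nu_m=\sum_{j=1}^NE\big[\varphi\{x_{(m)},\lambda_jh_m(x)\}\,p(x^T\theta_m^*+c_j\mid x)\big].
$$

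Then $J_m=A_m+\int\omega zz^Td\nu_m$. The matrix $A_m$ is zero for piecewise linear losses and positive definite otherwise. Dropping the index $m$, we construct a random convex function in three steps.

1. Draw $q\in\{0,\ldots,k\}$ and marks $(z_l,\omega_l)_{l\le q}$ from the law $\Delta_q\,d\nu^{\otimes q}/(q!\det J)$, where $\Delta_0=\det A$ and
$$
\Delta_q=\left|\det\begin{pmatrix}A&(\omega_1z_1,\ldots,\omega_qz_q)\\(z_1,\ldots,z_q)^T&0\end{pmatrix}\right| .
$$
If $A=0$, then $q=k$.

2. Draw $a_1,\ldots,a_q$ independently and uniformly from $(0,1)$. In case (b) of Assumption 4, draw only $a_1,\ldots,a_{k-1}$ in this way, and choose $a_k$ uniformly among the solutions in $[0,1)$ of $\sum_l\omega_la_l\equiv\varrho\pmod{\lambda_*}$.

3. Independently, draw a Poisson process $\Pi$ of points $(z,\omega,r)$ with intensity $\nu\otimes dr$, $r\in\mathbb R$. Each point represents the hyperplane $z^Tv=r$.

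Now set

$$
\Phi(v)=\tfrac12v^TAv+\sum_{l=1}^q\omega_l\{(z_l^Tv)_+-a_lz_l^Tv\}+\sum_{(z,\omega,r)\in\Pi}\omega\{\operatorname{sgn}(r)z^Tv-|r|\}_+ .\tag{3.1}
$$

The sample counterpart of $\Phi_m$ is $\Phi_{n,m}(v)=n\{L_m(\hat\theta_m+v/n)-L_m(\hat\theta_m)\}$, $v\in\mathbb R^{k_m}$.

**Theorem 1.** *Under Assumptions 1–4,*

$$
\Big(\{\sqrt n(\hat\theta_m-\theta_m^*)\}_{m=0}^M,\ \Phi_{n,1},\ldots,\Phi_{n,M}\Big)\Rightarrow\Big(\{Z_m\}_{m=0}^M,\ \Phi_1,\ldots,\Phi_M\Big),
$$

*where $\Phi_1,\ldots,\Phi_M$ and the vector $\{Z_m\}_{m=0}^M$ are mutually independent.*

*Proof.* See Sections S2 and S3. □

The $q$ hyperplanes through the origin represent observations whose residuals lie exactly at a kink. The Poisson hyperplanes represent those within order $1/n$ of a kink.

### 3.2 The cross-validation criterion

Define

$$
\mathcal D_m(u)=-\arg\min_v\{\Phi_m(v)+u^Tv\},\qquad u_m=h_m(x)\psi(Y-x^T\theta_m^*)x_{(m)}.
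$$

For each $u$, the minimizer is almost surely unique by Lemma 1 below. With $(x,Y)$ independent of $\Phi_m$, put

$$
T_m(\theta)=E\big[h(x)\psi(Y-x^T\theta)\,x^T\mathcal D_m(u_m)\mid\Phi_m\big].
$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and fix $\theta\in\mathbb R^d$.*

*(i) Both $\max_{i,m}\|D_{im}\|$ and $\sup_{w\in\mathcal W}|\mathrm{RCV}_n(w)-L_0\{\hat\theta(w)\}|$ are $O_p(1)$.*

*(ii) For any $\eta_n\to0$, uniformly over $w$ with $\|\hat\theta(w)-\theta\|\le\eta_n$,*

$$
\mathrm{RCV}_n(w)=L_0\{\hat\theta(w)\}+\sum_{m=1}^Mw_m\hat T_m(\theta)+o_p(1).
$$

*(iii) Jointly over $m$ and jointly with Theorem 1, $\hat T_m(\tilde\theta)\Rightarrow T_m(\theta)$ whenever $\tilde\theta\to\theta$ in probability. The empirical distribution of $D_{1m},\ldots,D_{nm}$ converges in distribution to the conditional law of $\mathcal D_m(u_m)$ given $\Phi_m$.*

*Proof.* See Section S4. □

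One consequence is that $n$ times the jackknife covariance estimator converges in distribution to $\operatorname{Cov}\{\mathcal D_m(u_m)\mid\Phi_m\}$. This is the regression counterpart of the classical result for the median. The next theorem determines when Stone's equivalence holds.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and that model $m$ is correct. Its cross-validation score minus $L_0(\hat\theta_m)$ converges in distribution to $T_m=T_m(\theta_m^*)$.*

*(i) If $\rho$ is differentiable, then $T_m=\operatorname{tr}\big(J_m^{-1}E[h(x)h_m(x)\psi^2(\varepsilon)x_{(m)}x_{(m)}^T]\big)$.*

*(ii) If $\rho$ is not differentiable, then $T_m$ is not almost surely constant.*

*(iii) If $\rho$ is piecewise linear, then the law of $T_m$ is equivalent to Lebesgue measure on $(0,\infty)$.*

*Proof.* See Section S4. □

### 3.3 Distribution of the RJMA estimator

We first suppose that $\theta_0^*$ lies in the convex hull of $\theta_1^*,\ldots,\theta_M^*$. This holds whenever some candidate is correct. Let $B$ have columns $B_m=\theta_m^*-\theta_0^*$, and put

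$$
\mathcal W^0=\{w\in\mathcal W:Bw=0\},\qquad \mathcal C=\{Bv:v\in[0,\infty)^M\}.
$$

With $Z=(Z_1,\ldots,Z_M)$ and $T=(T_m(\theta_0^*))_{m=1}^M$, consider the quadratic program

$$
\min_{w\in\mathcal W^0,\ c\in\mathcal C}\ \tfrac12\|Zw+c-Z_0\|_{J_0}^2+T^Tw.\tag{3.2}
$$

By strict convexity, $U=Zw+c$ is the same at every minimizer.

**Theorem 4.** *Suppose that Assumptions 1–4 hold and that $\mathcal W^0$ is nonempty. Then, jointly with Theorems 1 and 2,*

$$
\sqrt n\{\hat\theta(\hat w)-\theta_0^*\}\Rightarrow U .
$$

*If the minimizing $w$ in (3.2) is almost surely unique, then $\hat w$ converges to it in distribution.*

*Proof.* See Section S5. □

In the second scenario, the misspecification is arbitrary and $\theta_1^*,\ldots,\theta_M^*$ are affinely independent. Then $Q_0(\sum_mw_m\theta_m^*)$ has a unique minimizer $w^\circ\in\mathcal W$. Put $\theta^\circ=\sum_mw_m^\circ\theta_m^*$ and $g^\circ=\nabla Q_0(\theta^\circ)$, and let $B^\circ$ have columns $\theta_m^*-\theta^\circ$. Adjoin to $(G_m)$ the centred Gaussian vector $G^\circ$ corresponding to $h(x)\psi(Y-x^T\theta^\circ)x$.

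**Theorem 5.** *Suppose that Assumptions 1–4 hold, $\delta=0$, and $\theta_1^*,\ldots,\theta_M^*$ are affinely independent. Then*

$$
\sqrt n\big(\hat w-w^\circ,\ \hat\theta(\hat w)-\theta^\circ\big)\Rightarrow(V,\ Zw^\circ+B^\circ V),
$$

*where $V$ is the unique minimizer of*

$$
\tfrac12\|Zw^\circ+B^\circ v\|^2_{K_0(\theta^\circ)}+g^{\circ T}Zv-G^{\circ T}B^\circ v\tag{3.3}
$$

*subject to $\sum_mv_m=0$, $g^{\circ T}B^\circ v=0$, and $v_m\ge0$ whenever $w_m^\circ=0$. If all $w_m^\circ$ are positive, the limit is Gaussian.*

*Proof.* See Section S5. □

For fixed candidate sets, this improves the rate $n^{-1/4}$ of You, Wang and Zou (2025) to $n^{-1/2}$ and allows optimal weights on the boundary.

### 3.4 Confidence intervals

Suppose that some candidate is correct. The true coefficient is then $\theta_n=\theta_0^*+\delta/\sqrt n$, and we seek an interval for $e^T\theta_n$, where $e$ is a given vector.

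**Assumption 5.** Some candidate is correct, and zero is not in the convex hull of the vectors $B_m$ of the incorrect candidates.

The second requirement is automatic for nested candidates, because all incorrect models then omit a common active covariate.

Let $\hat\varepsilon_i=y_i-x_i^T\hat\theta_0$. Following Powell (1991), define

$$
\hat K_m=\frac1{2n^{3/4}}\sum_{i=1}^nh_m(x_i)\{\psi(\hat\varepsilon_i+n^{-1/4})-\psi(\hat\varepsilon_i-n^{-1/4})\}x_ix_i^T,
$$

and form $\hat J_m$ and $\hat J_m^-$ from it. Let $\hat{\mathcal M}=\{m\ge1:\|\hat\theta_m-\hat\theta_0\|\le n^{-1/4}\}$. For a trial coefficient $t\in\mathbb R^d$, simulate a vector $U^*(t)$ as follows.

1. Draw centred Gaussian vectors $(G_m^*)$ with the sample covariance of $(h_m(x_i)\psi(\hat\varepsilon_i)x_i)_m$.
2. For $m\in\hat{\mathcal M}\cup\{0\}$, set $Z_m^*=\hat J_m^-G_m^*+\sqrt n(\hat J_m^-\hat K_m-I)t$.
3. Solve (3.2) using $Z_m^*$, $\hat J_0$, the simplex on $\hat{\mathcal M}$, and the cone generated by $\hat\theta_m-\hat\theta_0$, $m\notin\hat{\mathcal M}$. Hold the penalties at their observed values $\hat T_m(\hat\theta_0)$.

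Let $\hat q_\alpha(t)$ be the $\alpha$-quantile of $e^TU^*(t)$ given the data. For a set $\mathcal E$ and $\eta\ge0$, define

$$
I_n(\mathcal E,\eta)=\Big[e^T\hat\theta(\hat w)-\frac{\sup_{t\in\mathcal E}\hat q_{1-\alpha/2}(t)+\eta}{\sqrt n},\ \ e^T\hat\theta(\hat w)-\frac{\inf_{t\in\mathcal E}\hat q_{\alpha/2}(t)-\eta}{\sqrt n}\Big].
$$

**Theorem 6.** *Suppose that Assumptions 1–5 hold. No restriction on the sequence of sample sizes is needed.*

*(i) Let $\mathcal E_n$ be the sandwich Wald ellipsoid of level $1-\beta$ based on $\hat\theta_0$. For every $\delta$ and every $\eta>0$,*

$$
\liminf_nP\{e^T\theta_n\in I_n(\mathcal E_n,\eta)\}\ge1-\alpha-\beta .
$$

*(ii) Suppose that $\delta=0$ and that the conditional law of $e^TU$ given $T$ is almost surely continuous, for every $\varrho$ if Assumption 4(b) occurs. Then $P\{e^T\theta_n\in I_n(\{0\},0)\}\to1-\alpha$.*

*Proof.* See Section S6. □

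Part (i) handles the unknown $\delta$ by the device of Berger and Boos (1994). Part (ii) is the robust counterpart of the simulated intervals of Zhang and Liu (2019).

## 4. Examples

**Example 1 (two nested models).** Let both candidates be correct, and let model 2 be the reference fit. Theorem 4 gives

$$
\hat w_1\Rightarrow\min\Big\{1,\frac{(T_2-T_1)_+}{\|Z_2-Z_1\|_{J_0}^2}\Big\}.
$$

For the Huber loss, this is a rule of positive-part James–Stein type. For the absolute or check loss, Theorems 1 and 3 show that the shrinkage constant $T_2-T_1$ is independent of $Z$ and has a positive density on the whole line. By Jensen's inequality, replacing the limiting weight by its conditional mean given $Z$ strictly reduces $E\|U-\delta\|^2$ for every $\delta$. The limiting rule is therefore inadmissible.

**Example 2 (an incorrect model that matters).** Take $d=2$, no intercept, unit weight functions, $\delta=0$ and $\mu(x)=x_1$. The candidates use $x_1$ alone and $x_2$ alone. Suppose that $\theta_2^*\neq0$. Then

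$$
\sqrt n\,\hat w_2\Rightarrow\{B_2^TJ_0(Z_0-Z_1)\}_+/\|B_2\|_{J_0}^2 .
$$

The first coordinate of $J_0(Z_0-Z_1)$ is zero, and the second is a nondegenerate centred normal variable. Hence $\liminf_nP(\hat w_2>0)\ge1/2$, and the cone in (3.2) cannot be omitted. Theorem 4 of You, Wang and Zou (2025) gives incorrect models exactly zero weight with probability tending to one, but it does not apply here. The infimum in its Assumption 12 is zero whenever correct and incorrect candidates are both present.

**Example 3 (parity).** Consider the sample median, with the midpoint convention and error density $f$. This model is outside Assumption 4 but can be treated directly by spacings. Let $E_1,E_2$ be independent standard exponential variables. Cross-validation minus in-sample absolute loss converges to $E_1/\{2f(0)\}$ for even $n$, and to $(E_1+E_2)/\{4f(0)\}$ for odd $n$. The phase $\varrho$ records the same arithmetic in regression.

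## 5. Concluding remarks

Within the class studied here, leave-one-out cross-validation is asymptotically a constant-penalty criterion for correct models exactly when the loss is differentiable. A kink introduces independent noise into the penalty of each model. This noise enters the limit of the RJMA estimator, and conditioning on it permits inference.

Our results do not cover discrete covariates other than the intercept, estimated weight functions, or growing dimensions. The limit of the estimator is also not derived when $\mathcal W^0$ is empty and the pseudo-true parameters are affinely dependent, although Theorems 1 and 2 apply there. The finite-sample performance of the intervals remains to be studied.

## Supplementary Material

Throughout, $C$ denotes a constant that may change from line to line. The index $m$ is dropped when one model is considered.

### S1. Preliminaries

Let $G_{n,m}(\theta)$ be $n^{-1/2}$ times the centred sum of $h_m(x_i)\psi(Y_i-x_i^T\theta)x_i$. For fixed $\theta$, uniformly over bounded $u$,

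$$
L_m(\theta+u/\sqrt n)-L_m(\theta)=\{\sqrt n\nabla Q_m(\theta)-G_{n,m}(\theta)-K_m(\theta)\delta\}^Tu+\tfrac12\|u\|^2_{K_m(\theta)}+o_p(1).\tag{S.1}
$$

To see this for $\delta=0$, subtract the linear term. The mean of the remainder tends to the quadratic term. Its variance is at most

$$
CE\{\psi(Y-x^T\theta+Cn^{-1/2})-\psi(Y-x^T\theta-Cn^{-1/2})\}^2\to0.
$$

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). For general $\delta$, subtract the expansions at $u-\delta$ and $-\delta$. Convexity then gives

$$
Z_{n,m}:=\sqrt n(\hat\theta_m-\theta_m^*)=J_m^-\{G_{n,m}(\theta_m^*)+K_m\delta\}+o_p(1)\Rightarrow Z_m,
$$

jointly in $m$. Each $Z_m$ is nondegenerate on $\mathbb R^{k_m}$.

**Lemma 1.** *The law in Step 1 of the construction has mass one, and each $a_l$ is marginally uniform. Almost surely, $\Phi(v)/\|v\|\to\infty$ as $\|v\|\to\infty$. For each $u$, the function $\Phi(v)+u^Tv$ almost surely has a unique minimizer.*

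*Proof.* If $A$ is positive definite, then $\Delta_q=\det A\,\det(z_l^TA^{-1}z_{l'})_{l,l'}\prod_l\omega_l$. By the Cauchy–Binet formula, $\int\Delta_q\,d\nu^{\otimes q}/q!$ is $\det A$ times the sum of the principal $q\times q$ minors of $A^{-1/2}(J-A)A^{-1/2}$. Summing over $q$ gives $\det J$. The case $A=0$ follows by continuity.

In case (b), each $\omega_l$ is a multiple of $\lambda_*$. Thus, for $a$ uniform on the cube, each $\omega_la_l$ is uniform modulo $\lambda_*$. Step 2 describes the conditional law given their sum modulo $\lambda_*$, under which any $k-1$ coordinates are independent and uniform. This law is weakly continuous in $\varrho$.

At the point $tv$, the Poisson sum in (3.1) has mean $t^2v^T(J-A)v/2$ and variance $O(t^3)$. Hence $\Phi(tv)/t^2\to v^TJv/2$ in probability, uniformly on the unit sphere by convexity. Since $\min_{\|v\|=t}\Phi(v)/t$ is nondecreasing, it tends to infinity almost surely.

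Uniqueness is clear if $A\ne0$. If $A=0$, write $\Phi(v)=\Phi^\circ(v)-s^Tv$, where $s=\sum_l\omega_la_lz_l$, and condition on the marks and $\Pi$. The minimizers form the subdifferential at $s-u$ of the conjugate of $\Phi^\circ$, which is a finite convex function. In case (a), $s$ has a density, so the conjugate is almost surely differentiable there.

In case (b), $s_1$ takes finitely many values, and the other coordinates have a conditional density. Applying the same argument within each hyperplane shows that all minimizers share their last $k-1$ coordinates. Suppose that they form a nontrivial segment. Every $z$ has first coordinate one, so each hyperplane in (3.1) meets this segment at most once. Near some minimizer the function is then affine, and hence constant. This is impossible because $k\ge2$. □

### S2. A local limit lemma

Let $H$ be the uniform distribution function on $(-1/2,1/2)$. Fix $R\ge1$ and let $\ell\to\infty$. Consider nonrandom arrays $(z_l,\omega_l,t_l)$ in $\operatorname{supp}\nu\times[-R,R]$ such that

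$$
\ell^{-1}\sum_l\delta_{(z_l,\omega_l,t_l)}\to\nu\otimes dt\quad\text{weakly}.\tag{S.2}
$$

Let the $r_l$ be independent and uniform on $[\ell(t_l-\frac12),\ell(t_l+\frac12)]$, and define

$$
\Psi(v)=\tfrac12v^TAv+\gamma^Tv+\sum_l\omega_l(z_l^Tv-r_l)_+,\qquad \gamma=-\sum_l\omega_lz_lH(-t_l).\tag{S.3}
$$

In case (b), assume also that $\gamma_1\to-\varrho$ modulo $\lambda_*$.

**Lemma 2.** *With probability tending to one, $\Psi$ has a unique minimizer $\hat v$. Moreover, $\hat v=O_p(\sqrt\ell)$ and $\Psi(\hat v+\cdot)-\Psi(\hat v)\Rightarrow\Phi$.*

*Proof.* The case $\nu=0$ is trivial. Otherwise, $\Sigma=\frac16\int\omega^2zz^Td\nu$ is positive definite. Fix $\eta>0$. Let $\xi$ be an independent vector with the Fejér density $\chi$, whose characteristic function is $\hat\chi(s)=\prod_j(1-\eta|s_j|)_+$. We first study $\Psi^\xi(v)=\Psi(v)-\xi^Tv$.

*Step 1: an exact formula.* Let $S$ be a set of $q$ indices whose marks have $\Delta_q>0$. Put

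$$
U_S(v)=\sum_{l\notin S}\omega_lz_l1\{r_l<z_l^Tv\},\qquad \sigma_S(v,a)=Av+\gamma+\sum_{l\in S}\omega_la_lz_l.
$$

Let $E_S$ be the event that there exist $v$ and $a\in(0,1)^S$ such that $z_l^Tv=r_l$ exactly for $l\in S$, and $\xi=\sigma_S(v,a)+U_S(v)$.

On $E_S$, the function $\Psi^\xi(v+\cdot)-\Psi^\xi(v)$ has the form (3.1), with $\Pi$ replaced by the points $(z_l,\omega_l,r_l-z_l^Tv)$, $l\notin S$. It is positive away from zero. Thus $v$ is the unique minimizer, and the events $E_S$ are disjoint.

Given $(r_l)_{l\notin S}$, the map $(v,a)\mapsto(\xi,r_S)$ is therefore injective off the remaining hyperplanes. It is piecewise affine with Jacobian $\Delta_q$. For any nonnegative function $F$ of $v$, $a$, $S$ and $(r_l)_{l\notin S}$, a change of variables gives

$$
E(F1_{E_S})=\frac{\Delta_q}{\ell^q}\iint\prod_{l\in S}1\{|z_l^Tv/\ell-t_l|<\tfrac12\}\;E\big[F\,\chi\{\sigma_S(v,a)+U_S(v)\}\big]\,da\,dv.\tag{S.4}
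$$

Put $v=\sqrt\ell\,\zeta$ and take

$$
F=\varphi\{\zeta,(z_l,\omega_l,a_l)_{l\in S}\}\exp\Big\{-\sum_{l\notin S}g(z_l,\omega_l,r_l-z_l^Tv)\Big\}.
$$

Here $\varphi$ and $g$ are nonnegative, continuous and compactly supported, and $\varphi$ is symmetric in the elements of $S$. The estimates in Steps 2 and 3 are uniform in $S$, $a$ and bounded $\zeta$.

*Step 2: the nearby hyperplanes.* Consider the expectation of the $l$th exponential factor. It equals $1-\ell^{-1}\int(1-e^{-g(z_l,\omega_l,r)})dr$ if $|t_l|<\frac12-C\ell^{-1/2}$. It equals one if $|t_l|>\frac12+C\ell^{-1/2}$, and it is always $1-O(1/\ell)$. By (S.2), the product tends to

$$
\mathcal L(g)=\exp\Big\{-\iint(1-e^{-g})\,d\nu\,dr\Big\},
$$

the Laplace functional of $\Pi$.

Let $\tilde E$ denote expectation after reweighting by these factors and normalizing. The $r_l$ remain independent. The indicators in $U_S(v)$ have means $p_l=H(z_l^Tv/\ell-t_l)+O(1/\ell)$. Using (S.2), the definition of $\gamma$, and $\int H(1-H)\,dt=1/6$, we obtain

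$$
\ell^{-1/2}\tilde E(\sigma_S+U_S)\to J\zeta,\qquad \ell^{-1}\widetilde{\operatorname{Cov}}(U_S)\to\Sigma.\tag{S.5}
$$

*Step 3: Fourier inversion.* Let $\Gamma=\{s:\omega s^Tz\in2\pi\mathbb Z\text{ on }\operatorname{supp}\nu\}$. This group is discrete, because the marks are bounded and span $\mathbb R^k$. The characteristic function of $U_S$ is $\Gamma$-periodic and satisfies

$$
|\tilde Ee^{is^TU_S}|\le\exp\Big\{-\sum_{l\notin S}p_l(1-p_l)(1-\cos\omega_ls^Tz_l)\Big\}.
$$

By (S.2), this is exponentially small in $\ell$ on compact sets disjoint from $\Gamma$. Near $\Gamma$, (S.5) bounds it by $\exp\{-\ell\operatorname{dist}(s,\Gamma)^2/C\}$.

Write $\chi$ as the inverse Fourier transform of the compactly supported $\hat\chi$. Rescale by $\sqrt\ell$ around each of the finitely many relevant points of $\Gamma$. The central limit theorem for bounded independent summands and dominated convergence yield

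$$
\ell^{k/2}\tilde E\chi(\sigma_S+U_S)=\phi_\Sigma(J\zeta)\sum_{s\in\Gamma}\hat\chi(s)e^{is^T\sigma_S}+o(1),\tag{S.6}
$$

where $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

*Step 4: summation.* Insert (S.6) into (S.4), noting that $dv=\ell^{k/2}d\zeta$. By (S.2), the sum over $|S|=q$, with its factor $\ell^{-q}$ and its indicators, converges to integration against $\nu^{\otimes q}/q!$. This convergence is uniform in bounded $\zeta$. Repeated indices contribute nothing, since they give $\Delta_q=0$. It remains to treat the sum over $\Gamma$.

- If $A\ne0$, each term with $s\neq0$ has a factor $\exp(i\sqrt\ell\,s^TA\zeta)$ that does not depend on $S$. Its integral over $\zeta$ tends to zero by the Riemann–Lebesgue lemma.
- If $A=0$ and (a) holds, then $\Gamma=\{0\}$.
- If $A=0$ and (b) holds, Assumption 2 gives $\Gamma=(2\pi/\lambda_*)\mathbb Z\times\{0\}^{k-1}$. By Poisson summation, the sum tends to $\lambda_*\sum_{j\in\mathbb Z}\chi_1(\sum_l\omega_la_l-\varrho+j\lambda_*)$, where $\chi_1$ is the density of $\xi_1$. This is the density of $a$ in the construction of $\Phi$, with $\varrho$ replaced by $\varrho+\xi_1$.

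Consequently, $\sum_SE(F1_{E_S})\to\mathcal L(g)E\varphi$. In the last expectation, $\zeta$ has density $\det J\,\phi_\Sigma(J\zeta)$. Independently, the marks and $a$ follow the construction of $\Phi$, with the shifted phase in case (b).

This limit has total mass one. Taking $g=0$ and $\varphi\uparrow1$ shows that $P(\bigcup_SE_S)\to1$ and that the rescaled minimizer is tight. Convergence of the Laplace functionals then gives joint convergence of the marks, $a$ and the point process. Formula (3.1) is continuous in these arguments whenever no point has $r=0$. This proves the assertions for $\Psi^\xi$, with the shifted phase in case (b).

*Step 5: removing $\xi$.* As $\eta\to0$, $\xi\to0$ in probability. If $A\ne0$, removing $\xi$ moves the minimizer by at most $\|\xi\|/\lambda_{\min}(A)$.

If $A=0$, the minimizer is unchanged and remains unique provided that

$$
a-(\omega_1z_1,\ldots,\omega_kz_k)^{-1}\xi\in(0,1)^k .
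$$

The limiting law of the marks does not depend on $\eta$, the matrix is almost surely invertible, and each limiting $a_l$ is uniform. The probability of this event therefore tends to one as first $\ell\to\infty$ and then $\eta\to0$.

In both cases, the difference between the centred functions tends to zero locally uniformly, in probability, in this iterated limit. Continuity in $\varrho$ completes the proof. □

### S3. Proof of Theorem 1

Set $\ell=(\log n)^2$ and $b=\ell/n$. Let $\tilde y_i=y_i+bV_i$, where the $V_i$ are independent of the data and of each other, with distribution function $H$. Let $\mathcal G$ be the $\sigma$-field generated by all $(x_i,\tilde y_i)$. We show that $\mathcal G$ determines the fits at scale $n^{-1/2}$, and that given $\mathcal G$ the models reduce to independent instances of Lemma 2.

*Step 1: uniform estimates.* Fix a model. Write $z_i=x_{i(m)}$, $h_i=h_m(x_i)$ and $\Theta_n=\{\theta\in\mathbb R^k:\|\theta-\theta^*\|\le n^{-1/3}\}$. Put

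$$
S(\theta)=-\sum_ih_iz_i\psi_0(y_i-z_i^T\theta),
$$

and define $\tilde S$ in the same way from the $\tilde y_i$. For every fixed $C_0$,

$$
\sup_{\theta\in\Theta_n,\ \|v\|\le C_0\ell}\|S(\theta+v/n)-\tilde S(\theta)-Av\|=o_p(1).\tag{S.7}
$$

Indeed, $t\mapsto E\{\psi_0(y_i-t)\mid x_i\}$ has a Lipschitz derivative, and $EV_i=0$. So $S(\theta+v/n)-\tilde S(\theta)$ has mean $Av+O(\ell n^{-1/3}+nb^2)$. If $\kappa$ is the Hölder exponent, each summand is bounded by $Cb^\kappa$ and has expected norm at most $Cb$. Bernstein's inequality bounds the probability of any fixed deviation by $C\exp\{-1/(C\ell b^\kappa)\}$. A net of mesh $n^{-2/\kappa}$ has polynomial size, and (S.7) follows.

Next, for each compactly supported Lipschitz function $\varphi$,

$$
\sup_{\theta\in\Theta_n}\Big|\frac1\ell\sum_{i,j}\varphi\Big(z_i,\lambda_jh_i,\frac{y_i-c_j-z_i^T\theta}{b}\Big)-\iint\varphi\,d\nu\,dt\Big|=o_p(1).\tag{S.8}
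$$

The same holds with $\tilde y_i$. The means converge uniformly by Assumption 3. Bernstein's inequality bounds the probability of a fixed deviation by $2e^{-\ell/C}$, which again suffices for a polynomial net. Approximation from above and below extends (S.8) to functions containing indicators $1\{t<z^Tu\}$ or $1\{t\le z^Tu\}$, uniformly over bounded $u$.

It follows that, uniformly over $\theta\in\Theta_n$, bounded $u$, and all subgradients $g\in\partial L(\theta)$ and $g'\in\partial L(\theta+bu)$,

$$
g'-g=\ell Ju+o_p(\ell).\tag{S.9}
$$

Deleting one observation changes subgradients by at most $C$. Apply (S.9) with $\theta=\hat\theta$, $g=0$ and $\|u\|=1$. By convexity, with probability tending to one,

$$
\max_i\|\hat\theta^{[-i]}-\hat\theta\|\le b.\tag{S.10}
$$

*Step 2: a $\mathcal G$-measurable centre.* The vector field

$$
\bar g(\theta)=\tilde S(\theta)+\sum_{i,j}\lambda_jh_iz_iH\{(z_i^T\theta+c_j-\tilde y_i)/b\}
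$$

is the gradient of a $\mathcal G$-measurable convex function. Its kink terms differ from those of $\partial L(\theta)$ only when $|y_i-c_j-z_i^T\theta|\le b$. By (S.7) and (S.8), the total difference is at most $C\ell$ on $\Theta_n$, with probability tending to one.

By (S.9), $\bar g$ then points strictly outward on the sphere of radius $C_1b$ about $\hat\theta$, for a sufficiently large constant $C_1$. Thus it has a zero, and all its zeros lie inside this sphere. Choose a zero $\bar\theta$ in a $\mathcal G$-measurable way. With probability tending to one,

$$
\|\bar\theta-\hat\theta\|\le C_1b.\tag{S.11}
$$

This also applies to $m=0$. Hence $(Z_{n,m})_{m=0}^M$ is $\mathcal G$-measurable up to $o_p(1)$.

*Step 3: different models use different observations.* Let $R=1+\sup\|x\|$, and put $t_{ijm}=(\tilde y_i-c_j-x_i^T\bar\theta_m)/b$. Call observation $i$ *active* for $(j,m)$ if $|t_{ijm}|\le R$. We claim that, with probability tending to one, no observation is active for two pairs with $m\ge1$.

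For two kinks of the same model, this is clear. Suppose that $i$ is active for $(j,m)$ and $(j',m')$, where $m\ne m'$. Put $c=c_{j'}-c_j$ and $v_i=\hat\theta_m^{[-i]}-\hat\theta_{m'}^{[-i]}$. By (S.10) and (S.11),

$$
|y_i-c_j-x_i^T\hat\theta_m^{[-i]}|\le Cb,\qquad |x_i^Tv_i-c|\le Cb.\tag{S.12}
$$

Some coordinate belongs to exactly one of the two models. In that coordinate, $\hat\theta_m-\hat\theta_{m'}$ has a nondegenerate normal limit at scale $n^{-1/2}$. By (S.10), with probability tending to one, this coordinate of every $v_i$ is at distance at least $n^{-2/3}$ from both $0$ and $c$.

For a fixed vector $v$, Assumption 2 bounds $P(|x^Tv-c|\le t)$ by $Ct/\|v\|$ when $x$ has no intercept. With an intercept, the bound is $Ct/\|v-(c,0,\ldots,0)^T\|$. The deleted fits are independent of observation $i$. The probability that $v_i$ has the above separation and (S.12) holds is therefore at most $Cb^2n^{2/3}$. Summing over $i$ gives $C\ell^2n^{-1/3}\to0$, which proves the claim.

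*Step 4: conditioning.* Given $\mathcal G$, the $y_i$ are independent. Each has its original conditional density restricted to $[\tilde y_i-b/2,\tilde y_i+b/2]$ and normalized. For an active observation, this law is within $Cb$ of the uniform law in total variation, by Assumption 3. There are $O_p(\ell)$ active observations, and $\ell b\to0$.

We may therefore couple the active offsets $n(y_i-c_j-x_i^T\bar\theta_m)$ with conditionally independent uniform variables on $[\ell(t_{ijm}-\frac12),\ell(t_{ijm}+\frac12)]$. The coupling fails with probability $o(1)$. By Step 3, these variables are also conditionally independent across models.

For one model and $\|v\|\le\ell$, the inactive kink terms of $nL(\bar\theta+v/n)$ are affine in $v$, with $\mathcal G$-measurable slopes. Let $\gamma$ be the sum of these slopes and $\tilde S(\bar\theta)$. The equation $\bar g(\bar\theta)=0$ is exactly the formula for $\gamma$ in (S.3). In case (b), $\gamma_1\equiv-n\psi_0\pmod{\lambda_*}$. By (S.7),

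$$
n\{L(\bar\theta+v/n)-L(\bar\theta)\}=\Psi(v)-\Psi(0)+\mathcal R(v),\qquad \sup_{\|v\|\le\ell}\|\nabla\mathcal R(v)\|=o_p(1),
$$

where $\mathcal R=0$ if $A=0$.

Condition (S.2) holds in probability by (S.8). Arguing along subsequences, we may apply Lemma 2 given $\mathcal G$. The joint conditional law of the $M$ functions $\Psi(\hat v+\cdot)-\Psi(\hat v)$ then converges in probability to the product of the laws of $\Phi_1,\ldots,\Phi_M$.

Since $\hat v=o_p(\ell)$, we have $n(\hat\theta-\bar\theta)=\hat v+o_p(1)$. This follows from strong convexity if $A\ne0$, and from uniqueness if $A=0$. Hence $\Phi_{n,m}$ differs from its centred $\Psi$ by $o_p(1)$ on compact sets. Together with Step 2, this proves the theorem. □

### S4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The vector $-D_{im}$ minimizes

$$
\Phi_{n,m}(v)-nh_m(x_i)\{\rho(y_i-x_i^T\hat\theta_m-x_i^Tv/n)-\rho(y_i-x_i^T\hat\theta_m)\}.\tag{S.13}
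$$

This convex function vanishes at zero and is at least $\Phi_{n,m}(v)-C\|v\|$. Theorem 1 and the superlinear growth in Lemma 1 give $\max_{i,m}\|D_{im}\|=O_p(1)$. The rest of (i) follows because $\rho$ is Lipschitz.

The $i$th residual in $\mathrm{RCV}_n(w)$ is $y_i-x_i^T\hat\theta(w)+n^{-1}\sum_mw_mx_i^TD_{im}$. Fix $\eta>0$. By monotonicity of $\psi$, with probability tending to one the remainder in (ii) is at most

$$
C\max_{i,m}\|D_{im}\|\cdot\frac1n\sum_i\{\psi(Y_i-x_i^T\theta+\eta)-\psi(Y_i-x_i^T\theta-\eta)\}.
$$

The average has expectation at most $C\eta$, which proves (ii). The same bound gives

$$
\hat T_m(\tilde\theta)=n^{-1}\sum_i\beta_i^TD_{im}+o_p(1),\qquad \beta_i=h(x_i)\psi(Y_i-x_i^T\theta)x_i.
$$

Let $u_{im}$ be the value of $u_m$ at $(x_i,Y_i)$, and let $P_{n,m}$ be the empirical law of $(\beta_i,u_{im},D_{im})$. By (i), every subsequence has a further subsequence along which the $P_{n,m}$ converge in distribution, jointly with Theorem 1, to random measures $P_m$. By the law of large numbers, the $(\beta,u)$-marginal of $P_m$ is the population law.

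Consider those $i$ for which $Y_i-x_i^T\theta_m^*$ is at distance more than $\eta$ from every kink. Uniformly over these $i$ and bounded $v$, the function (S.13) equals $\Phi_{n,m}(v)+u_{im}^Tv+o_p(1)$. The other indices have expected proportion at most $C\eta$. Thus, for each $v$,

$$
\int\min\big[1,\{\Phi_{n,m}(-D)-u^TD-\Phi_{n,m}(v)-u^Tv\}_+\big]\,dP_{n,m}\to0
$$

in probability. Pass to the limit for all rational $v$. Then $-D$ minimizes $\Phi_m(v)+u^Tv$, $P_m$-almost surely. Lemma 1 and Fubini's theorem give $D=\mathcal D_m(u)$. This identifies $P_m$, and (iii) follows because the supports are bounded in probability. □

*Proof of Theorem 3.* The convergence follows from Theorem 2. For a correct model, with $u=h_m(x)\psi(\varepsilon)x_{(m)}$,

$$
T_m=E\big[\{h(x)/h_m(x)\}\,u^T\mathcal D(u)\mid\Phi\big].
$$

If there is no kink, then $\mathcal D(u)=J^{-1}u$, which gives (i).

Suppose that there are kinks and $A\neq0$. Write $\Phi(v)=v^TAv/2+\Phi^1(v)$, where $\Phi^1\ge0$, and put $D=\mathcal D(u)$. Since $AD-u\in\partial\Phi^1(-D)$, we have $u^TD\ge D^TAD+\Phi^1(-D)$. Therefore

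$$
u^TD\le u^TA^{-1}u-\|D-A^{-1}u\|_A^2-\Phi^1(-D).
$$

If $q\ge1$, then $\Phi^1(-A^{-1}u)>0$ for almost every nonzero $u$, by Assumption 2. In that event, $T_m<E[\{h(x)/h_m(x)\}u^TA^{-1}u]$. Equality holds instead if $q=0$ and no hyperplane meets a sufficiently large fixed ball. Both events have positive probability, because $P(q=0)=\det A/\det J\in(0,1)$. So $T_m$ is not constant.

It remains to prove (iii), where $A=0$. We have $u^TD\ge\Phi(-D)>0$ unless $D=0$. Hence $T_m=0$ requires the support of $-u$ to lie in the closed set

$$
\partial\Phi(0)=\Big\{\sum_l\omega_l(s_l-a_l)z_l:s\in[0,1]^k\Big\}.
$$

By Assumption 3, the support of $u$ contains both vectors $\psi(\pm\infty)\omega_1z_1/\lambda_j$, for some $j$. Both numbers $\psi(\pm\infty)/\lambda_j$ must then lie in $[a_1-1,a_1]$. They differ by at least one, so $a_1=\psi(\infty)/\lambda_j$. This has probability zero, and thus $T_m>0$ almost surely.

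Multiplying all offsets $r$ by $c>0$ replaces $\Phi(v)$ by $c\Phi(v/c)$ and $T_m$ by $cT_m$. It also divides the Poisson intensity by $c$. The two Poisson laws are equivalent on every bounded window of offsets.

The event $\{\min_{\|v\|=t}\Phi(v)>t\sup\|u\|\}$ depends on $\Pi$ only through such a window, and on this event so does $T_m$. As $t\to\infty$, these events increase to an event of probability one under both laws. Hence the laws of $T_m$ and $cT_m$ have the same null sets. For a Borel set $F\subset(0,\infty)$, Fubini's theorem gives

$$
\int_0^\infty P(cT_m\in F)\,\frac{dc}c=\int_F\frac{dt}t .
$$

So $P(T_m\in F)=0$ if and only if $F$ is Lebesgue null. This proves (iii) and completes (ii). □

### S5. Proofs of Theorems 4 and 5

Write $Z_n=(Z_{n,1},\ldots,Z_{n,M})$.

*Proof of Theorem 4.* For $w\in\mathcal W$, put $c=\sqrt nBw\in\mathcal C$, so that $\sqrt n\{\hat\theta(w)-\theta_0^*\}=Z_nw+c$. Compare $\hat w$ with a fixed element of $\mathcal W^0$. Theorem 2(i) and (S.1) give $L_0\{\hat\theta(\hat w)\}\le L_0(\theta_0^*)+O_p(1)$. By (S.1) and convexity, $\hat c=\sqrt nB\hat w=O_p(1)$.

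Uniformly over $w$ with bounded $c$, Theorem 2(ii) and (S.1) show that, up to a term free of $w$,

$$
\mathrm{RCV}_n(w)=\tfrac12\|Z_nw+c-Z_{n,0}\|_{J_0}^2+\sum_mw_m\hat T_m(\theta_0^*)+o_p(1).
$$

Take a subsequence along which $(\hat w,\hat c)$ converges in distribution, jointly with Theorems 1 and 2. Its limit lies in $\mathcal W^0\times\mathcal C$.

For $w'\in\mathcal W^0$ and $v\in[0,\infty)^M$, put $w_n'=(1-n^{-1/2}\sum_mv_m)w'+n^{-1/2}v$. For large $n$ this vector is in $\mathcal W$. It tends to $w'$ and satisfies $\sqrt nBw_n'=Bv$. Pass to the limit in $\mathrm{RCV}_n(\hat w)\le\mathrm{RCV}_n(w_n')$ for a countable dense set of $(w',v)$. Every subsequential limit thus minimizes (3.2), which proves both assertions. □

*Proof of Theorem 5.* Put $v=\sqrt n(w-w^\circ)$. Then $\sqrt n\{\hat\theta(w)-\theta^\circ\}=Z_nw^\circ+B^\circ v+Z_nv/\sqrt n$. By (S.1),

$$
L_0\{\hat\theta(w)\}-L_0\{\hat\theta(w^\circ)\}=\sqrt n\,g^{\circ T}B^\circ v+F_n(v).
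$$

Here $F_n$ is convex on $\{\sum_mv_m=0\}$ and converges in distribution, locally uniformly, to (3.3) minus its value at zero. Affine independence makes this limit a strictly convex quadratic.

By optimality of $w^\circ$, the first term on the right is nonnegative for feasible $v$. Theorem 2(i) bounds the whole right side at $\hat v=\sqrt n(\hat w-w^\circ)$ from above by $O_p(1)$. Hence $\hat v=O_p(1)$ and $g^{\circ T}B^\circ\hat v=o_p(1)$.

For bounded $v$, the penalty in Theorem 2(ii) is $\sum_mw_m^\circ\hat T_m(\theta^\circ)+o_p(1)$, whose leading term is free of $v$. Each $v$ satisfying the stated constraints is feasible for large $n$. The subsequence argument above therefore gives $\hat v\Rightarrow V$, jointly with $Z_n$. If all $w_m^\circ>0$, the constraint set is a subspace, so $V$ is linear in the Gaussian vectors. □

### S6. Proof of Theorem 6

Every subsequence has a further subsequence along which the phase in Assumption 4(b) converges. It suffices to prove the assertions along such subsequences.

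A candidate is correct exactly when $B_m=0$. Thus $\hat{\mathcal M}$ is the set of correct candidates with probability tending to one. By Assumption 5, $\mathcal W^0$ is the simplex on this set.

We have $\max_i|\hat\varepsilon_i-\varepsilon_i|=O_p(n^{-1/2})$. With probability tending to one, monotonicity of $\psi$ bounds $\hat K_m$, in the positive semidefinite order, between the same expressions with $\varepsilon_i$ and half-widths $n^{-1/4}\pm n^{-1/3}$. Chebyshev's inequality gives $\hat K_m\to K_m$ in probability for correct $m$ and for $m=0$. The sample covariance of the scores is consistent as well, and $\hat\theta_m-\hat\theta_0\to B_m$. In particular, $P(\theta_n\in\mathcal E_n)\to1-\beta$.

The matrix $\hat J_m^-\hat K_m$ fixes every vector supported on model $m$. For correct $m$, therefore,

$$
\sqrt n(\hat J_m^-\hat K_m-I)\theta_n=(\hat J_m^-\hat K_m-I)\delta .
$$

At $t=\theta_n$, the conditional law of $(Z_m^*)$ consequently converges in probability to the law of $(Z_m-\delta)$. Subtracting $\delta$ from every $Z_m$, including $Z_0$, subtracts $\delta$ from $U$.

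The solution $U$ is continuous in $Z_0$, $Z$, $T$, $J_0$ and the generators of the cone. Indeed, Assumption 5 gives $\|\sum v_mB_m\|\ge\sum v_m/C$ for nonnegative combinations of the incorrect models, and this persists under small perturbations of the $B_m$. The minimizers thus remain bounded, and continuity follows from uniqueness of $U$.

Let $X_n=\sqrt n\,e^T\{\hat\theta(\hat w)-\theta_n\}$, and let $\hat F_n$ be the conditional distribution function of $e^TU^*(\theta_n)$. Theorems 2 and 4 and the continuous mapping theorem give

$$
(X_n,\hat F_n)\Rightarrow(X,F_T),\qquad X=e^T(U-\delta).
$$

Here $F_T$ is obtained by integrating over the Gaussian vectors with $T$ held fixed. By the independence in Theorem 1, it is the conditional distribution function of $X$ given $T$.

Take an almost sure representation of this convergence. Let $q_-$ be the largest $\alpha/2$-quantile of $F_T$, and let $q_+$ be its smallest $(1-\alpha/2)$-quantile. Then

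$$
\limsup_n\hat q_{\alpha/2}(\theta_n)\le q_-,\qquad \liminf_n\hat q_{1-\alpha/2}(\theta_n)\ge q_+,\qquad P(q_-\le X\le q_+\mid T)\ge1-\alpha .
$$

Fatou's lemma and $P(\theta_n\notin\mathcal E_n)\to\beta$ prove (i).

If $\delta=0$, then $U^*(\theta_n)=U^*(0)$ with probability tending to one. If $F_T$ is continuous, $\hat F_n$ converges to it uniformly. Both $\hat F_n(X_n)$ and $\hat F_n(X_n-)$ then converge to the uniform variable $F_T(X)$. This proves (ii). □
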